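# Importance Weighted Active Learning for All Monotone Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an importance weighted active learner that chooses its queries without being told the loss function. Its sample serves all monotone losses simultaneously, and its label complexity involves no disagreement coefficient. For each such loss, the leading term matches up to logarithms the minimax rate of proper learners that know the loss in advance. We also determine the price of not knowing the loss: a constant factor when the slope asymmetry is bounded, and one unavoidable logarithmic factor in general.

## 1 Introduction

A passive learner pays for every label, but its sample is good for any loss function. An active learner pays only for the labels it expects to need, and these depend on the loss. The points that determine the best classifier under 0–1 loss may be irrelevant when a false negative costs a hundred times as much as a false positive. Since labeled data often outlive the objective for which they were collected, one would like to save labels without committing to a loss.

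Two lines of work set the benchmarks. The first begins with the IWAL algorithm of Beygelzimer, Dasgupta and Langford (2009). Let $H$ be a finite class, $T$ the number of unlabeled points, and $d=\ln(|H|T/\delta)$. With probability $1-\delta$, IWAL has excess loss $O(\sqrt{d/T})$, and its expected number of queries is at most

$$4\theta K_l\big(L^*T+O(\sqrt{dT})\big).$$

Here $L^*$ is the best loss in $H$, $\theta$ is a version of the disagreement coefficient of Hanneke (2007), and $K_l$ is the slope asymmetry of the loss $l$. Cortes et al. (2019a) sharpened this guarantee when $L^*$ is small. Cortes et al. (2019b, 2020) refined the algorithm and used a distance that absorbs $K_l$ into $\theta$. In these bounds, and in those of Beygelzimer et al. (2010), Zhang and Chaudhuri (2014) and Huang et al. (2015) for 0–1 loss, the leading term carries $\theta$ or a related factor.

The second line removes that factor for 0–1 loss. Hanneke (2025) showed that for VC dimension $v$, excess error $\epsilon$ can be reached with $O((v+\ln(1/\delta))L^{*2}/\epsilon^2)$ queries plus a lower-order term. This matches the lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009).

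For general losses, these results leave three difficulties. First, $\theta$ can be of order $1/L^*$, which cancels the saving. Second, $K_l$ is infinite for common losses such as squared and hinge loss. Finally, every one of these algorithms must know the loss before it makes its queries.

### Loss-oblivious importance weighting

We address all three with a sampler that knows $H$ but not $l$. It reads at most $3T$ points and requests $O(n)$ labels, where $n$ is a budget. Call a loss *monotone* if moving a prediction toward the correct label never increases it. We show (Theorem 10) that with probability $1-\delta$, for all monotone losses at once, the sample yields a hypothesis in $H$ with excess loss of order

$$\sqrt{\frac{L^*d}{T}}+L^*\sqrt{\frac{\kappa\, d}{n}}+\frac dn,\qquad \kappa=K_l\ln^2(2K_l).$$

The accuracy guaranteed by IWAL therefore costs $O(\min\{\kappa L^*,1\}L^*T+\sqrt{dT})$ labels. The sharper supervised rate $\sqrt{L^*d/T}$ costs $O(\kappa L^*T+\sqrt{dT/L^*})$ labels. If only losses with $K_l\le K$ are of interest, one can take $\kappa=K$. The loss may be chosen after the data have been inspected.

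The same theorem covers infinite slope asymmetry. It replaces $K_lL^{*2}$ by a modulus $V_l(L^*)\le\min\{K_lL^{*2},L^*\}$, at the cost of a logarithm. For each loss, this modulus gives the right leading term for learners that output a member of $H$, even if they know the loss (Theorem 11). The logarithm is necessary, because the label requirements of losses with very different asymmetries add up (Theorem 12).

The results have two limits. For 0–1 loss alone, we do not improve on Hanneke (2025). And when the loss is known, $\theta$ is small and $L^*$ is near zero, earlier algorithms beat our additive term $d/n$. Observation 14 shows that no loss-oblivious sampler can avoid a term of order $1/n$ in that regime.

### Other related work

Van Tulder and Loog (2022) showed that IWAL samples need not be reusable by other learners. Our guarantee concerns reuse across losses, with $H$ fixed. Serving many losses at once is the goal of omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025), where all labels are observed. Like that literature, we decompose losses into thresholds, a device that goes back at least to Schervish (1989).

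Our estimator is the augmented inverse probability estimator of Robins et al. (1994), used with active sampling by Chen et al. (2022) and Zrnic and Candès (2024). Huang et al. (2015) choose query probabilities to meet variance constraints, and Hanneke (2025) isolates the regions responsible for high variance. Our weight update borrows from sleeping experts (Blum and Mansour, 2007) and the Prod rule (Cesa-Bianchi et al., 2007). Auditing against a family of sets is in the spirit of multicalibration (Hébert-Johnson et al., 2018). The new ingredient is a single rule, for guessing a label and setting its query probability, that controls the variance at all cost ratios together.

## 2 Preliminaries

Examples are drawn independently from a distribution $D$ on $X\times Y$, with $Y=\{-1,+1\}$. The learner sees each $x$ in turn and decides immediately whether to request $y$. The class $H$ is a finite set of maps from $X$ to $Z\subseteq\mathbb R$. For a loss $l:Z\times Y\to[0,1]$, put $L(h)=\mathbf E\,l(h(x),y)$. Let $h^*$ minimize $L$ over $H$, and let $L^*=L(h^*)$. As in Cortes et al. (2020), put

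$$\rho(f,g)=\mathbf E\,|l(f(x),y)-l(g(x),y)|\le L(f)+L(g).$$

**Definition 1.** A loss is *monotone* if $l(\cdot,+1)$ is nonincreasing and $l(\cdot,-1)$ is nondecreasing. Its *slope asymmetry* $K_l$ is the least $K\ge1$ such that $|l(z,y)-l(z',y)|\le K|l(z,-y)-l(z',-y)|$ for all $z,z',y$, or $\infty$ if there is none.

After scaling, the monotone losses include:

- 0–1 loss, with any threshold and any misclassification costs;
- hinge, logistic and exponential loss on a bounded interval;
- squared and absolute loss on $[-1,1]$.

Let $M_y=\sup_z l(z,y)$. A monotone loss with finite $K_l$ satisfies

$$M_y-l(z,y)\le K_l\,l(z,-y).\tag{1}$$

Indeed, if $l(z',y)>l(z,y)$, then $0\le l(z',-y)\le l(z,-y)$, and so $l(z',y)-l(z,y)\le K_l\,l(z,-y)$.

We need the disagreement coefficient only for comparisons. Let $\delta_h(x)=\max_y|l(h(x),y)-l(h^*(x),y)|$. Then $\theta$ is the least number such that $\mathbf E\sup\{\delta_h(x):\mathbf E\delta_h\le r\}\le\theta r$ for all $r>0$.

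A *level set* of $h$ is the preimage under $h$ of an open or closed half-line, of $\emptyset$, or of $\mathbb R$. The level sets of one hypothesis have at most $2m$ traces on any $m$ points. Write $\psi(f)$ for $x\mapsto\psi(f(x))$. If $\psi:Z\to[0,1]$ is monotone, then $F_v=\{\psi(f)>v\}$ and $F'_v=\{\psi(g)>v\}$ are level sets, and

$$\psi(f)=\int_0^1\mathbf 1_{F_v}\,dv,\qquad|\psi(f)-\psi(g)|=\int_0^1\mathbf 1_{F_v\triangle F'_v}\,dv.\tag{2}$$

Throughout, $T\ge2$, $0<\delta\le1/2$, and

$$d=\ln(|H|T/\delta),\qquad d\le n\le T,\qquad\tau=d/n\in[1/n,1].$$

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$. We also write $\mathbf E_\pm[\varphi]=\mathbf E[\mathbf 1(y=\pm1)\varphi(x)]$. Three standard inequalities will be used.

- **(VC)** Suppose a family of sets has at most $\Pi$ traces on any $2m$ points, and let $\alpha=(4/m)\ln(8\Pi/\delta')$. With probability at least $1-\delta'$, the empirical measure $P_m$ of $m$ i.i.d. points satisfies $|P_mB-PB|\le\sqrt{\alpha\,PB}+\alpha$ for every $B$ in the family. This is the relative deviation bound of Vapnik and Chervonenkis; see Dasgupta et al. (2007, Lemma 1).
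- **(B)** Take $m$ i.i.d. centered variables, bounded in absolute value by $b$ and of variance at most $\sigma^2$. With probability at least $1-2e^{-u}$, their average has absolute value at most $\sqrt{2\sigma^2u/m}+bu/m$ (Bernstein's inequality).
- **(M)** For adapted variables $X_i\in[0,b]$, with probability at least $1-e^{-u}$, we have $\sum_{i\le n}\mathbf E[X_i\mid\text{past}]\le2\sum_{i\le n}X_i+2bu$. This holds because $e^{-t}\le1-t/2$ on $[0,1]$, which makes $\exp\big(\sum_i(\mathbf E[X_i\mid\text{past}]/2-X_i)/b\big)$ a supermartingale.

## 3 The Sampling Skeleton

Algorithm 1 follows the outline of IWAL, with one addition. It guesses every label, and applies importance weights only to the corrections of wrong guesses.

The stream is used in three parts. The first $T$ points form the *initial sample*; only the first $n$ of them, the *pilot*, are labeled. The next $n$ points form the labeled *training sample*. The last $T$ points form the *main sample*.

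**Algorithm 1** (inputs $H,n,T,\delta$)

1. Run Algorithm 2 on the initial and training samples. It returns rules $m_i:X\to Y$ and $s_i:X\to[1,\infty)$, for $i=1,\dots,n$.
2. For each point $x_t$ of the main sample, $t=1,\dots,T$:
   - Draw $i$ uniformly from $\{1,\dots,n\}$.
   - Set $\hat y_t=m_i(x_t)$ and $p_t=\min\{1,\;n\,s_i(x_t)/T\}$.
   - Draw $Q_t\in\{0,1\}$ with mean $p_t$, and request $y_t$ if $Q_t=1$.

A loss enters only after sampling has ended. Given $l$, define

$$\hat L(h)=\frac1T\sum_{t=1}^T\Big[l(h(x_t),\hat y_t)+\frac{Q_t}{p_t}\big(l(h(x_t),y_t)-l(h(x_t),\hat y_t)\big)\Big].$$

Let $\tilde L$ be the average loss on the pilot, and let $c_0$ be the absolute constant in (6) below. The output $\hat h_l$ is a minimizer of $\hat L$ over

$$H_l=\Big\{h\in H:\sqrt{\tilde L(h)}\le\min_{g\in H}\sqrt{\tilde L(g)}+2c_0\sqrt\tau\Big\}.$$

To analyze $\hat L$, let $\bar L$ be the average loss on the main sample with all labels revealed. Put $\xi_t=(Q_t/p_t-1)\,y_t\,\mathbf 1(y_t\ne\hat y_t)$ and $\Xi(\varphi)=\frac1T\sum_t\xi_t\varphi(x_t)$. Then

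$$\hat L(h)=\bar L(h)+\Xi\big(l(h,+1)\big)-\Xi\big(l(h,-1)\big).\tag{3}$$

Define

$$e_i(x,y)=\frac{\mathbf 1(y\ne m_i(x))}{s_i(x)}\in[0,1],\qquad\nu(\varphi)=\frac1n\sum_{i=1}^n\mathbf E[e_i(x,y)\varphi(x)],$$

where the expectation is over a fresh example. Note that $\nu(\varphi)\le\mathbf E\varphi$ for $\varphi\ge0$. Given the rules, the pairs $(x_t,\xi_t)$ are i.i.d. Since $Q_t/p_t$ has conditional mean $1$ and variance $1/p_t-1\le T/(ns_i(x_t))$,

$$\mathbf E[\xi_t\varphi(x_t)]=0,\qquad|\xi_t|\le\frac Tn,\qquad\mathbf E[\xi_t^2\varphi(x_t)^2]\le\frac Tn\,\nu(\varphi^2).\tag{4}$$

### 3.1 A safety guarantee

Consider the Boolean combinations of $\{y=+1\}$ and two level sets. They have at most $2^8(2m|H|)^2$ traces on $m$ points. Apply (VC) with $\delta'=\delta/10$ to the pilot and to the initial, training and main samples. On each of these samples, of size $m$, every such set $B$ satisfies

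$$|P_mB-PB|\lesssim\sqrt{PB\cdot\frac dm}+\frac dm,\qquad P_mB\lesssim PB+\frac dm,\qquad PB\lesssim P_mB+\frac dm.\tag{5}$$

Whatever the rules do, the output keeps the usual guarantee of passive learning from $n$ labels.

**Theorem 2.** *For any fixed loss, monotone or not, the following holds with probability at least $1-\delta$: $h^*\in H_l$, and every $h\in H_l$ has $\sqrt{L(h)}\le\sqrt{L^*}+4c_0\sqrt\tau$. In particular, $L(\hat h_l)-L^*\lesssim\sqrt{L^*\tau}+\tau$. When (5) holds, these conclusions hold for all monotone losses together.*

*Proof.* We have $|\tilde L(h)-L(h)|\lesssim\sqrt{L(h)\tau}+\tau$ for all $h$. For a fixed loss, this follows from (B) and a union bound. For monotone losses, apply (5) to the sets $\{y=y',\ l(h(x),y')>v\}$, integrate over $v$, and use Jensen's inequality. Treating the cases $L(h)\ge\tau$ and $L(h)<\tau$ separately, we obtain an absolute constant $c_0$ such that

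$$\Big|\sqrt{\tilde L(h)}-\sqrt{L(h)}\Big|\le c_0\sqrt\tau\quad\text{for all }h\in H.\tag{6}$$

So $\min_g\sqrt{\tilde L(g)}$ is within $c_0\sqrt\tau$ of $\sqrt{L^*}$, and both claims follow from the definition of $H_l$. ∎

## 4 Setting the Rejection Threshold: Level Weighting

The rules must make $\nu$ small wherever two level sets differ. What counts as small depends on the ratio of the two misclassification costs, so we track all ratios $4^j$ with $|j|\le J=\lceil\log_4(2n)\rceil$.

At *scale* $j$, a mistake on label $y$ costs $c_j(y)=2^{jy}$. A *level classifier* is a map $G:X\to Y$ that equals $+1$ exactly on a level set of some hypothesis. Its risk at scale $j$ is $R_j(G)=\mathbf E[c_j(y)\mathbf 1(G(x)\ne y)]$.

The budget is divided among the scales by *shares* $w_0,\dots,w_J\ge1/(2J+2)$, which sum to at most $1$. Set $w_{-j}=w_j$. Any nonnegative numbers summing to $1$ give valid shares after averaging with the uniform distribution. The default is

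$$w_j=\frac1{2(j+1)(j+2)}+\frac1{2J+2}\qquad(0\le j\le J).$$

**Algorithm 2** (level weighting)

1. For each $h\in H$, choose one level set of $h$ for each trace on the initial sample, and call it a *representative*. Let $\mathcal A$ consist of all symmetric differences of two representatives, so that $|\mathcal A|\le(2T|H|)^2$.
2. For each $|j|\le J$, let $G_j$ be a level classifier that minimizes the pilot average of $c_j(y)\mathbf 1(G(x)\ne y)$. Let $r_j$ be this minimum plus $2^{|j|}\tau$. Set
$$\beta_j(y)=\frac{r_jc_j(y)}{w_j},\qquad\lambda_j=\frac1{2+4\max_y\beta_j(y)},\qquad\omega_{1,j}(A)=\frac1{n|\mathcal A|}\quad(A\in\mathcal A).$$
3. For $i=1,\dots,n$, let $U_{i,j}(x)=\sum_{A\ni x}\omega_{i,j}(A)$, and define
$$S_i(x,y)=\sum_{|j|\le J}\frac{w_jc_j(y)}{r_j}\Big(\min\{1,U_{i,j}(x)\}+\mathbf 1(G_j(x)\ne y)\Big),$$
$$m_i(x)=\arg\min_yS_i(x,y),\qquad s_i(x)=1+\min_yS_i(x,y).$$
Then read the $i$th training example $(x'_i,y'_i)$, and for all $j$ and $A$ set
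$$\omega_{i+1,j}(A)=\omega_{i,j}(A)\Big(1+\lambda_j\mathbf 1_A(x'_i)\big(e_i(x'_i,y'_i)-2\beta_j(y'_i)\big)\Big).$$

A set gains weight when wrong guesses inside it are undersampled, and its weight then raises the query probability. Because $s_i$ takes a minimum over labels, it is bounded by the score of the true label. That score can be charged to each scale separately, which is why one guess can serve all scales.

### 4.1 A generalization bound

Define

$$\kappa_l=\min\{4^j/w_j:\ 0\le j\le J,\ 4^j\ge K_l\},$$

with $\kappa_l=\infty$ if there is no such $j$.

**Theorem 3.** *For any $D$ and $H$, with probability at least $1-\delta$:*

- *Algorithm 1 requests $O(n)$ labels, and*
- *for all monotone losses with $\kappa_l<\infty$ and all $f,g\in H$,*

$$|\hat L(f)-\hat L(g)-L(f)+L(g)|\lesssim\sqrt{\frac{\rho(f,g)\,d}{T}}+\sqrt{\kappa_l\,\tau\,(L^*+\tau)\big(\rho(f,g)+\tau\big)}+\tau.$$

The proof rests on four lemmas. They invoke (B) or (M) five times, each time with total failure probability $\delta/10$. With the four applications of (VC) in (5), this defines an event $\mathcal E$ of probability at least $1-\delta$. The event does not refer to any loss, and we work on it through Section 5.

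**Lemma 4.** *For every $j$ and every $A\in\mathcal A$,*

$$\sum_i\beta_j(y'_i)U_{i,j}(x'_i)\le\sum_i\beta_j(y'_i)\mathbf 1(G_j(x'_i)\ne y'_i)+\frac1{n\lambda_j},\tag{7}$$

$$\sum_i\mathbf 1_A(x'_i)\,e_i(x'_i,y'_i)\le6\sum_i\mathbf 1_A(x'_i)\beta_j(y'_i)+\frac{2\ln(n^2|\mathcal A|)}{\lambda_j}.\tag{8}$$

*Proof.* Fix $i$ and $j$, write $(x,y)=(x'_i,y'_i)$, and drop indices and arguments. We claim that

$$Ue\le\beta(y)\big(U+\mathbf 1(G\ne y)\big).$$

This is trivial if $m=y$. If $m=-y$, then $c(m)=1/c(y)$, and the $j$th term of $S_i(x,m)$ gives

$$s\ge\frac{\min\{1,U\}+\mathbf 1(G=y)}{\beta(y)}.$$

If $U\ge1$ or $G=y$, it follows that $e=1/s\le\beta(y)$. Otherwise $G\ne y$ and $Ue=U/s\le\beta(y)$. This proves the claim.

Let $\Phi_i=\sum_A\omega_{i,j}(A)$. By the claim,

$$\Phi_{i+1}-\Phi_i=\lambda U\big(e-2\beta(y)\big)\le\lambda\beta(y)\big(\mathbf 1(G\ne y)-U\big).$$

Both $\lambda e$ and $2\lambda\beta(y)$ lie in $[0,1/2]$, so the weights stay positive. Summing over $i$, with $\Phi_1=1/n$ and $\Phi_{n+1}\ge0$, gives (7).

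The same inequality gives $\Phi_{n+1}\le1/n+n/4\le n$. For $a,b\in[0,1/2]$ we have $\ln(1+a-b)\ge(a-b)-(a-b)^2\ge a/2-3b/2$. Hence

$$\ln n\ge\ln\omega_{n+1,j}(A)\ge-\ln(n|\mathcal A|)+\lambda_j\sum_i\mathbf 1_A(x'_i)\Big(\tfrac12e_i(x'_i,y'_i)-3\beta_j(y'_i)\Big),$$

which rearranges to (8). ∎

**Lemma 5.** *Algorithm 1 requests $O(n)$ labels.*

*Proof.* Apply (5) on the pilot to the false positives and to the false negatives of $G_j$. This gives $R_j(G_j)\lesssim r_j$. Applying (5) on the training sample then gives $\sum_ic_j(y'_i)\mathbf 1(G_j(x'_i)\ne y'_i)\lesssim nr_j$. Since $r_j\ge2^{|j|}/n$, we also have

$$\frac{w_j^2}{r_j^2\lambda_j}=\frac{2w_j^2}{r_j^2}+\frac{4\cdot2^{|j|}w_j}{r_j}\le6w_jn^2.$$

Now use $s_i(x'_i)\le1+S_i(x'_i,y'_i)$, together with (7) multiplied by $w_j^2/r_j^2$. As $\sum_{|j|\le J}w_j\le2$,

$$\sum_is_i(x'_i)\le n+\sum_j\Big(\frac{2w_j}{r_j}\sum_ic_j(y'_i)\mathbf 1(G_j(x'_i)\ne y'_i)+6w_jn\Big)\lesssim n.$$

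Each $s_i$ is bounded by $1+4/\tau$, so (M) yields $\sum_i\mathbf E\,s_i(x)\lesssim n+d/\tau\lesssim n$. Given the rules, the $Q_t$ are i.i.d., and their sum has mean at most $\sum_i\mathbf E\,s_i(x)$. By (B) and $d\le n$, their sum is $O(n)$. The pilot and the training sample add $2n$ labels. ∎

We may thus impose a hard limit of $O(n)$ queries without changing anything on $\mathcal E$.

A level set $F$ agrees with its representative $F^0$ on the initial sample. By (5), applied first to that sample and then to the main sample,

$$\mathbf P(F\triangle F^0)\lesssim d/T\le\tau,\qquad\#\{t:x_t\in F\triangle F^0\}\lesssim d.\tag{9}$$

**Lemma 6.** *For all $|j|\le J$, all $f,g\in H$ and all monotone $\psi:Z\to[0,1]$,*

$$\nu\big(|\psi(f)-\psi(g)|\big)\lesssim\frac{r_j}{w_j}\Big(\mathbf E\big[c_j(y)|\psi(f)-\psi(g)|\big]+2^{|j|}\tau\Big)+\tau,\tag{10}$$

$$r_j\lesssim2^j\,\mathbf E_+[1-\psi(f)]+2^{-j}\,\mathbf E_-[\psi(f)]+2^{|j|}\tau.\tag{11}$$

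*Proof.* The family $\mathcal A$ is fixed before the training sample is drawn, and $\ln(n^2|\mathcal A|)\lesssim d$. By (M) and a union bound, $n\,\nu(\mathbf 1_A)\lesssim\sum_i\mathbf 1_A(x'_i)e_i(x'_i,y'_i)+d$ for all $A\in\mathcal A$. Substitute (8), apply (5) to the sets $A\cap\{y=\pm1\}$, and use $1/\lambda_j=2+4\cdot2^{|j|}r_j/w_j$. The result is

$$\nu(\mathbf 1_A)\lesssim\frac{r_j}{w_j}\Big(\mathbf E[c_j(y)\mathbf 1_A]+2^{|j|}\tau\Big)+\tau.$$

This extends to the symmetric difference $A$ of any two level sets. By (9), passing to their representatives changes $\nu(\mathbf 1_A)$ by $O(\tau)$ and $\mathbf E[c_j(y)\mathbf 1_A]$ by $O(2^{|j|}\tau)$. Integrating as in (2) proves (10).

By (5) and the choice of $G_j$, every level classifier $G$ satisfies $r_j\lesssim R_j(G)+2^{|j|}\tau$. Let $G$ equal $+1$ exactly on $\{\psi(f)>v\}$ and integrate over $v\in[0,1]$. This gives (11). ∎

**Lemma 7.** *Let $k\in\{1,\lceil\log_2n\rceil\}$ and $\tau_k=(d+k\ln T)/n$. Let $F_1,\dots,F_k$ be level sets of one hypothesis, and let $F'_1,\dots,F'_k$ be level sets of one hypothesis. Then $\varphi=\sum_{i=1}^k2^{-i}(\mathbf 1_{F_i}-\mathbf 1_{F'_i})$ satisfies*

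$$|\Xi(\varphi)|\lesssim\sqrt{\tau_k\,\nu(\varphi^2)}+\tau_k.$$

*Proof.* Replace each set by its representative, and call the resulting function $\varphi_0$. There are at most $|H|^2(2T)^{2k}$ such functions. All are bounded by $1$ and fixed before the main sample is drawn. For each of the two values of $k$, the claim for $\varphi_0$ follows from (4), (B) and a union bound.

By (9), $|\Xi(\varphi-\varphi_0)|\lesssim\frac1T\cdot\frac Tn\cdot d=\tau$. Also by (9), $\nu(\varphi_0^2)-\nu(\varphi^2)\le2\mathbf E|\varphi-\varphi_0|\lesssim\tau$. The claim for $\varphi$ follows. ∎

*Proof of Theorem 3.* The query count is Lemma 5. For the deviation bound, put $\Delta_y(x)=l(f(x),y)-l(g(x),y)$.

For each label $y'$, expand $\Delta_{y'}$ by (2). Apply (5) on the main sample to $F_v\setminus F'_v$ and $F'_v\setminus F_v$, each intersected with $\{y=y'\}$. By Jensen's inequality, $\bar L(f)-\bar L(g)$ is within $O(\sqrt{\rho(f,g)d/T}+d/T)$ of its mean. So (3) shows that for every monotone loss,

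$$|\hat L(f)-\hat L(g)-L(f)+L(g)|\lesssim\sqrt{\rho(f,g)d/T}+\tau+|\Xi(\Delta_{+1})|+|\Xi(\Delta_{-1})|.\tag{12}$$

Lemmas 6 and 7 are invariant under $(z,y,j)\mapsto(-z,-y,-j)$, so it suffices to bound $\Xi(\Delta_{+1})$. Let $M=M_{+1}$, which we may assume is positive. The function

$$W(z)=1-l(z,+1)/M$$

is nondecreasing with values in $[0,1]$, and $\Delta_{+1}=-M(W(f)-W(g))$. By (2), Lemma 7 with $k=1$, and Jensen's inequality,

$$|\Xi(\Delta_{+1})|\lesssim\sqrt{\tau M^2\,\nu(|W(f)-W(g)|)}+\tau.\tag{13}$$

Let $j\ge0$ attain the minimum defining $\kappa_l$, so that $2^{-j}K_l\le2^j$. Since $|\Delta_{+1}|\le K_l|\Delta_{-1}|$,

$$M\,\mathbf E\big[c_j(y)|W(f)-W(g)|\big]\le2^j\,\mathbf E_+|\Delta_{+1}|+2^{-j}K_l\,\mathbf E_-|\Delta_{-1}|\le2^j\rho(f,g).$$

Next, $M(1-W(z))=l(z,+1)$, and $MW(z)\le K_l\,l(z,-1)$ by (1). Applying (11) to $W(h^*)$ therefore gives $Mr_j\lesssim2^j(L^*+\tau)$. Substituting both estimates into (10),

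$$M^2\,\nu(|W(f)-W(g)|)\lesssim\frac{4^j}{w_j}(L^*+\tau)\big(\rho(f,g)+\tau\big)+\tau.$$

Together with (12) and (13), this proves the theorem. ∎

## 5 Label Complexity

Theorem 3 already yields a label complexity bound free of $\theta$. It says nothing when $K_l$ is infinite, so we first look for a finer description of the loss.

### 5.1 Main issues

The following calculation motivates the definition. Suppose two level classifiers each have false negative mass at most $a$ and false positive mass at most $b$. Their risks at scale $j$ are at most $2^ja+2^{-j}b$, which is about $\sqrt{ab}$ when $4^j\approx b/a$. Ignoring additive terms, Lemmas 6 and 7 then bound the error due to importance weighting by about $\sqrt{ab\,d/(w_jn)}$.

The familiar factor $L^{*2}$ is thus a product of the two error masses. For a general loss, we should ask how large this product can be when the expected loss is at most $\eta$, and weight it by the squared change in loss.

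### 5.2 A modulus for loss functions

**Definition 8.** For a monotone loss, let $V_l(0)=0$, and for $\eta>0$ let

$$V_l(\eta)=\max_{y\in Y}\ \sup_{z\in Z}\ \big(M_y-l(z,y)\big)^2\cdot\frac{\eta}{\eta+M_y}\cdot\frac{\eta}{\eta+l(z,-y)}.$$

Directly from the definition, $V_l(\eta)\le\eta$, and $V_l(c\eta)\le c^2V_l(\eta)$ for $c\ge1$. By (1), $V_l(\eta)\le K_l\eta^2$. Put

$$\bar d=(d+\ln^2T)\ln(2n).$$

**Lemma 9.** *On $\mathcal E$, for all monotone losses, all $\eta>0$, and all $f,g\in H$ with $L(f),L(g)\le\eta$,*

$$|\hat L(f)-\hat L(g)-L(f)+L(g)|\lesssim\sqrt{\frac{\eta d}T}+\sqrt{\frac{V_l(\eta)\,\bar d}n}+\frac{\bar d}n.$$

*Proof.* By (12) and symmetry, it again suffices to bound $\Xi(\Delta_{+1})$. Keep $M$ and $W$ as above, and put

$$V=V_l(\eta),\qquad a=\frac\eta{\eta+M},\qquad b=\min\Big\{1,\frac V{M^2a}\Big\}.$$

Definition 8 gives $W(z)^2\le\frac V{M^2a}\big(1+l(z,-1)/\eta\big)$. Hence for $h\in\{f,g\}$,

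$$\mathbf E_+[1-W(h)]\le\min\{1,\eta/M\}\le2a,\qquad\mathbf E_-[W(h)^2]\le2b.\tag{14}$$

Let $j$ be an integer nearest to $\log_4\frac{b+\tau}{a+\tau}$. The ratio lies in $[1/(2n),2n]$, so $|j|\le J$. With $\Gamma=\sqrt{(a+\tau)(b+\tau)}$, we have

$$2^ja+2^{-j}b+2^{|j|}\tau\lesssim\Gamma.$$

Apply (11) with $\psi=W^2$. Since $1-W^2\le2(1-W)$, (14) gives $r_j\lesssim\Gamma$.

Next we write $W$ as an average of step functions. Let $k=\lceil\log_2n\rceil$, and for $u\in[1,2]$ let $W_u=\sum_{i=1}^k2^{-i}\mathbf 1(W>u2^{-i})$. Each $W_u$ is nondecreasing, $0\le W_u\le\min\{1,2W\}$, and

$$W=\int_1^2W_u\,du+\int_0^{2^{-k}}\mathbf 1(W>v)\,dv.\tag{15}$$

All integrands are nondecreasing in $z$, so $\int_1^2|W_u(z)-W_u(z')|\,du\le|W(z)-W(z')|$.

Put $\varphi_u=W_u(f)-W_u(g)$ and $\chi_u=|W_u(f)^2-W_u(g)^2|$. Then

$$\varphi_u^2\le\chi_u\le\min\big\{2|\varphi_u|,\ 4W(f)^2+4W(g)^2\big\}.$$

Use the first upper bound when $y=+1$ and the second when $y=-1$. By (14),

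$$\int_1^2\mathbf E[c_j(y)\chi_u]\,du\le8\cdot2^ja+16\cdot2^{-j}b\lesssim\Gamma.$$

Now apply (10) with $\psi=W_u^2$ and integrate over $u$. Since $1/w_j\lesssim\ln(2n)$ and $M^2ab\le V$,

$$M^2\int_1^2\nu(\varphi_u^2)\,du\lesssim\frac{M^2\Gamma^2}{w_j}+\tau\lesssim(V+\tau)\ln(2n).$$

We have $\tau_k\ln(2n)\lesssim\bar d/n$. By Lemma 7 and Jensen's inequality, the first integral in (15) therefore contributes $O(\sqrt{V\bar d/n}+\bar d/n)$ to $|\Xi(\Delta_{+1})|$. By the case $k=1$ of Lemma 7, $|\Xi(\mathbf 1_F-\mathbf 1_{F'})|\lesssim1$ for all level sets $F,F'$. So the second integral contributes $O(1/n)$. ∎

### 5.3 Upper bound on label complexity

We can now state the main result. When $\kappa_l=\infty$, read $\min\{\kappa_lL^*,1\}$ as $1$.

**Theorem 10.** *For every distribution $D$ and finite class $H$, the following holds with probability at least $1-\delta$. Algorithm 1 requests $O(n)$ labels among at most $3T$ points, and simultaneously for all monotone losses $l$, the hypothesis $\hat h_l\in H$ satisfies both*

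$$L(\hat h_l)-L^*\lesssim\sqrt{\frac{L^*d}T}+\sqrt{\min\{\kappa_lL^*,1\}\,\frac{L^*d}n}+\frac dn\tag{16}$$

*and*

$$L(\hat h_l)-L^*\lesssim\sqrt{\frac{L^*d}T}+\sqrt{\frac{V_l(L^*)\,\bar d}n}+\frac{\bar d}n.\tag{17}$$

*With the default shares, (16) holds with $K_l\ln^2(2K_l)$ in place of $\kappa_l$. For any $K\ge1$, the shares can be chosen so that (16) holds with $K$ in place of $\kappa_l$ for all monotone losses with $K_l\le K$.*

*Proof.* Work on $\mathcal E$. The query count is Lemma 5. If $L^*\le\tau$, Theorem 2 bounds the excess loss by $O(\tau)$, and all claims follow.

So assume $L^*>\tau$. By Theorem 2, $h^*\in H_l$ and $L(\hat h_l)\le CL^*$ for an absolute constant $C\ge1$. Hence $\hat L(\hat h_l)\le\hat L(h^*)$ and $\rho(\hat h_l,h^*)\lesssim L^*$. Lemma 9 with $\eta=CL^*$ now gives (17). If $\kappa_lL^*<1$, Theorem 3 gives (16); otherwise Theorem 2 does.

For the last two claims, let $K$ denote $K_l$ or the given bound, respectively. If $K>n$, then $KL^*>1$, and Theorem 2 suffices. Otherwise $j=\lceil\log_4K\rceil$ is at most $J$, and $\kappa_l\le4K/w_j$. The default shares have $1/w_j\lesssim\ln^2(2K)$. If $K$ is given, we can choose $w_j\ge1/2$. ∎

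To read this as a label complexity, fix a target excess loss $\epsilon$. Take $T$ of order $d(L^*+\epsilon)/\epsilon^2$, the size of a supervised sample. Then either

$$O\Big(\frac{\kappa_lL^{*2}d}{\epsilon^2}+\frac d\epsilon\Big)\qquad\text{or}\qquad O\Big(\frac{V_l(L^*)\,\bar d}{\epsilon^2}+\frac{\bar d}\epsilon\Big)$$

labels suffice. The corresponding bound for IWAL is $O\big(\theta K_l\,(L^*d/\epsilon^2+d/\epsilon)\big)$, for one loss fixed in advance. For a loss that is not monotone, we claim only the passive guarantee of Theorem 2, which already gives the IWAL bound without the factor $\theta K_l$.

### 5.4 Examples

Assume $\eta\le1$.

*Unequal costs.* If a false negative costs $1$ and a false positive costs $1/K$, then $K_l=K$ and $V_l(\eta)=\eta^2/((\eta+1)(\eta+1/K))$. This is of order $\min\{K\eta,1\}\,\eta$, the quantity that appears in (16).

*Squared loss.* The loss $(1-yz)^2/4$ on $[-1,1]$ has $K_l=\infty$. With $t=(1+yz)/2$, we have $M_y-l(z,y)\le2t$ and $l(z,-y)=t^2$. So $V_l(\eta)\le4\eta^2$, the same order as for 0–1 loss.

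*Hinge loss.* For $(1-yz)_+/3$ on $[-2,2]$, taking $y=-1$ and $z=1$ gives $V_l(\eta)\ge\eta/18$. By Theorem 11 below, no learner confined to $H$ can improve on the passive leading term in the worst case. However, clipping predictions to $[-1,1]$ never increases hinge loss, and the clipped loss is monotone with slope asymmetry $1$. So the same sample yields a clipped hypothesis that satisfies (16) with $\kappa_l=O(1)$.

## 6 Lower bounds on label complexity

In this section the learner knows the marginal distribution of $x$, and it may request an independent label at any point as often as it likes. Such a learner can simulate any stream-based or pool-based learner. The first two constructions build on the hidden-bit example of Beygelzimer et al. (2009). Both use a form of Assouad's lemma, given as Lemma 13.

We begin with a single known loss. Assume that $Z$ has a least element $z_-$ and a greatest element $z_+$, and that $l(z_-,-1)=l(z_+,+1)=0$. The latter can be arranged by subtracting a constant from each $l(\cdot,y)$, which changes no excess loss.

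**Theorem 11.** *Let $l$ be such a monotone loss. Let $\eta>0$, $k\ge1$ and $0<\epsilon\le V_l(\eta)/128$. There are a class with $|H|=2^k$ and a family of distributions with $L^*\le\eta$ that have the following property. Suppose that on each distribution, with probability at least $7/8$, a learner returns a member of $H$ with excess loss at most $\epsilon$. Then on one of them, its expected number of queries is at least $2^{-15}kV_l(\eta)/\epsilon^2$.*

*Proof.* By symmetry, assume that the maximum in Definition 8 occurs at $y=+1$. Choose $z$ such that $\Delta^2ab\ge V_l(\eta)/2$, where

$$\Delta=M_{+1}-l(z,+1),\qquad a=\frac\eta{\eta+M_{+1}},\qquad b=\frac\eta{\eta+l(z,-1)}.$$

Put $q=a/(a+b)$ and $\gamma=32\epsilon/((a+b)\Delta)$. Since $\Delta\min\{a,b\}\ge\Delta^2ab\ge64\epsilon$, we have $\gamma\le\min\{q,1-q\}/2$.

Take $k$ pairs of points, each point of mass $(a+b)/(8k)$. The remaining mass goes to one point with label $+1$, on which all hypotheses predict $z_+$. In pair $i$, a hidden bit $\sigma_i$ selects one point to have $\mathbf P(y=+1\mid x)=q+\gamma$; the other has $q-\gamma$. For each bit vector, $H$ contains the hypothesis that predicts $z$ on the selected points and $z_-$ on their partners.

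The pairs carry positive mass $a/4$ and negative mass $b/4$. So every hypothesis has loss at most $aM_{+1}/4+b\,l(z,-1)/4\le\eta$. Each wrong bit adds

$$\frac{a+b}{8k}\cdot2\gamma\big(\Delta+l(z,-1)\big)\ge\frac{8\epsilon}k$$

to the loss. A successful learner therefore gets at most $k/8$ bits wrong. By Lemma 13, it needs at least $kq(1-q)/(16\gamma^2)=2^{-14}k\Delta^2ab/\epsilon^2$ queries on average. ∎

For larger $\epsilon$, the term $V_l(\eta)\bar d/\epsilon^2$ in our upper bound is $O(\bar d/\epsilon)$. Theorem 11 thus covers the whole range in which it is the leading term. When $\ln|H|\ge\ln^2T+\ln(1/\delta)$, this term exceeds the lower bound by a factor $O(\ln n)$. The next theorem shows that this factor is the price of not knowing the loss.

Let $Z=Y$. Let $l_j$ charge $1$ for a false negative and $4^{-j}$ for a false positive, so that $K_{l_j}=4^j$. Write $L_j^*$ for the best loss in $H$ under $l_j$.

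**Theorem 12.** *Let $N,k\ge1$ and $\epsilon_0,\dots,\epsilon_{N-1}\in(0,1/64]$. There are a class with $|H|\le N2^k$ and a family of distributions, with $L_j^*\ge4^{-N}/2$ for all $j<N$, that have the following property for every $I\subseteq\{0,\dots,N-1\}$. Suppose a learner makes its queries, is then told some $j\in I$, and outputs a classifier, not necessarily in $H$. Suppose that for each $j\in I$ and each distribution, its $l_j$-loss is at most $(1+\epsilon_j)L_j^*$ with probability at least $7/8$. Then on some distribution, its expected number of queries is at least*

$$2^{-14}\,k\sum_{j\in I}\frac{4^j}{\epsilon_j^2}.$$

*Proof.* Take blocks $B_0,\dots,B_{N-1}$ of $k$ points each. Block $B_j$ has mass $\pi_j=2^j/(2^N-1)$, spread evenly. Put $q_j=1/(1+4^j)$ and $\gamma_j=32\epsilon_jq_j\le q_j/2$. Each $x\in B_j$ has a hidden bit $\sigma_x\in\{-1,+1\}$, and $\mathbf P(y=+1\mid x)=q_j+\sigma_x\gamma_j$. Let $H$ consist of the classifiers that, for some $j$, equal $+1$ on the blocks before $B_j$ and $-1$ on the blocks after it.

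The Bayes classifier for $l_j$ predicts $+1$ where $\mathbf P(y=+1\mid x)>q_j$. Since $q_i\ge\frac52q_{i+1}$ for all $i$, it equals $+1$ before $B_j$, $-1$ after $B_j$, and $\sigma_x$ on $B_j$. It therefore lies in $H$, and

$$\tfrac14\pi_j4^{-j}\le L_j^*\le4^{-j}\sum_{i\le j}\pi_i+\tfrac32\sum_{i>j}\pi_i4^{-i}\le4\pi_j4^{-j}.$$

The lower estimate counts only $B_j$, and it implies $L_j^*\ge4^{-N}/2$.

Each point of $B_j$ at which the output differs from $\sigma_x$ adds

$$\frac{\pi_j}k(1+4^{-j})\gamma_j=\frac{32\epsilon_j\pi_j4^{-j}}k\ge\frac{8\epsilon_jL_j^*}k$$

to the excess loss. Success for $l_j$ thus recovers all but at most $k/8$ of the bits in $B_j$. By Lemma 13, the expected number of queries in $B_j$, averaged over $\sigma$, is at least $kq_j(1-q_j)/(16\gamma_j^2)=2^{-14}k4^j/\epsilon_j^2$. The queries do not depend on $j$, and the blocks are disjoint, so these bounds add. ∎

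**Lemma 13** (after Assouad, 1983). *Let distributions $D_\sigma$ with a common marginal be indexed by bit vectors. Consider $k$ of the bits, associated with disjoint sets $X_1,\dots,X_k$. Suppose that flipping bit $i$ exchanges the values $q+\gamma$ and $q-\gamma$ of $\mathbf P(y=+1\mid x)$ on $X_i$ and changes nothing else, where $0<\gamma\le\min\{q,1-q\}/2$. Suppose that for every $\sigma$, with probability at least $7/8$, a learner gets at most $k/8$ of these bits wrong. Then its expected number of queries in $\bigcup_iX_i$, averaged over $\sigma$, is at least $kq(1-q)/(16\gamma^2)$.*

*Proof.* Bounding KL divergence by $\chi^2$ divergence shows that the two label distributions have KL divergence at most $\iota=8\gamma^2/(q(1-q))$, in either order.

Let $n_i$ be the expected number of queries in $X_i$ for uniform $\sigma$. By the chain rule and the inequalities of Pinsker and Jensen, flipping bit $i$ changes the law of the transcript by at most $\sqrt{\iota n_i/2}$ in total variation, on average over $\sigma$. So bit $i$ is wrong with probability at least $\frac12(1-\sqrt{\iota n_i/2})$.

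The expected fraction of wrong bits is at most $1/4$. Averaging over $i$ and using Jensen's inequality again gives $\sum_in_i\ge k/(2\iota)$. ∎

Theorem 12 shows that the shares describe the true trade-off between losses. Take $w_j$ proportional to $4^j/\epsilon_j^2$, averaged with the uniform distribution. With $n$ of order $d\sum_j4^j/\epsilon_j^2$, the middle term of (16) is then at most $\epsilon_jL^*$ for every monotone loss with $K_l\le4^j$. In the leading term, all losses of one scale together cost no more than a single one does in the worst case, while the costs of different scales add.

To see the logarithm, take $k=N^2$ and $\epsilon_j=2^j4^{-N}/64$. A loss-oblivious learner needs $N^316^N/4$ queries. A learner told $j$ in advance can apply (16) with $w_j\ge1/2$, $T=4^Nn$ and $\delta=1/8$, and it needs only $O(N^216^N)$. The ratio is of order $N$, which is of order $\ln n$. In this example $d+\ln^2T=O(N^2)$ and $V_{l_j}(\eta)\le4^j\eta^2$. Hence no sampler satisfies (17) with the factor $\ln(2n)$ in $\bar d$ replaced by $o(\ln n)$.

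Finally, a small disagreement coefficient cannot remove the additive term.

**Observation 14.** *For every $n$, there is a class of size $6n$ on which any loss-oblivious learner that makes at most $n$ queries has excess loss at least $1/(9n)$ with probability at least $1/3$, for some distribution and monotone loss with $L^*=0$, $K_l=1$ and $\theta\le3$.*

*Proof.* Let $N=3n$ and $Z=\{0,\dots,N\}$. For $1\le i\le N$, let $l^{(i)}$ be the 0–1 loss of the rule that predicts $+1$ exactly when $z\ge i$. Two points $x_+$ and $x_-$ have mass $1/3$ each, and points $x_1,\dots,x_N$ have mass $1/(3N)$ each. Under $D_0$, only $x_+$ is positive. Under $D_i$, only $x_+$ and $x_i$ are positive.

Let $f_i$ equal $i$ on $x_+$, let $g_i$ equal $i$ on $\{x_+,x_i\}$, and let both equal $i-1$ elsewhere. These $2N$ functions form $H$. Under $l^{(i)}$, the hypothesis $f_i$ has zero loss on $D_0$, and $g_i$ has zero loss on $D_i$. Every other hypothesis acts as a constant classifier and is at distance at least $1/3$ from both. So $\theta\le3$ in both cases.

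Under $D_0$, some $x_i$ is queried with probability at most $1/3$. The transcripts under $D_0$ and $D_i$ are then within $1/3$ in total variation. Under one of the two, the output for $l^{(i)}$ is wrong at $x_i$ with probability at least $1/3$. ∎

## 7 Implementing the sampler

Algorithm 2 maintains $2J+1$ vectors of at most $(2T|H|)^2$ weights each, so the number of arithmetic operations is polynomial in $|H|$ and $T$. Like the general form of IWAL, it enumerates $H$. We have not run experiments.

The sampler produces an ordinary weighted data set. It contains $(x_t,\hat y_t)$ with weight $1-Q_t/p_t$ and, when $Q_t=1$, also $(x_t,y_t)$ with weight $1/p_t$. Some weights are negative. For logistic and squared loss, however, $l(z,+1)-l(z,-1)$ is affine in $z$, so each summand of $\hat L$ remains convex in the prediction.

The sampler needs no knowledge of $L^*$. A user with a target loss and accuracy $\epsilon$ can choose $n$ from a preliminary passive sample. By (6), $O(d/\epsilon)$ labels determine $L^*+\epsilon$ up to a constant factor.

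## 8 Conclusion

One importance weighted sample, collected without reference to a loss, supports label-efficient learning under all monotone losses. Its guarantees contain no disagreement coefficient and extend to infinite slope asymmetry. In the leading term, not knowing the loss costs a constant factor when the asymmetry is bounded, and a necessary logarithmic factor in general.

We leave open whether the sampler can be run through an optimization oracle instead of by enumeration, and what the price of not knowing the loss is when there are more than two labels.
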